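# Minimax Regret Treatment Choice with Covariates *and* Limited Validity of Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stoye (2012) solves finite sample treatment choice problems in which either a covariate is present or the experiment is biased. I examine how far these solutions survive when both complications occur. Outcomes are binary, and experimental treatments are assigned by coin flips. The absolute bias of conditional treatment effects is at most $b$ on population average, as happens when only the overall share of noncompliers is bounded.

(i) For a continuous covariate whose effect is bounded by $\kappa\le 1/2$, and for $b<1$, the problem is solved exactly at every sample size $N$. The pooled scoring rule is optimal for all $\kappa$ if $b=0$. For any $b>0$, it is optimal if and only if $\max\{b,2\kappa\}$ does not exceed an explicit threshold of order $N^{-1/2}$.

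(ii) For an unrestricted covariate with $K\ge4$ equally likely values and $0<b\le 1/(K-1)$, minimax regret converges to $(1-1/K)b$ rather than $b/2$. As $K\to\infty$, the smallest equally stratified sample that attains this limit has about $0.029K^3/b^2$ subjects, and no sequential design improves the order. With two or three equally likely values and $0<b\le1/3$, analyzing the groups separately is strictly suboptimal in all large samples.

**Keywords:** Minimax regret, treatment choice, partial identification, covariates, noncompliance, finite sample theory.

## 1 Introduction

Few of the treatment choice problems posed by Manski (2004) have exact solutions. Stoye (2012) provides two families of them.¹ If a covariate has a bounded effect, it is often optimal to ignore it. If the experiment has a bounded bias $b$, it is optimal to ignore that too until the sample size is of order $b^{-2}$. At that point minimax regret reaches the floor $b/2$, and further data have no value.

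The two complications are treated one at a time, but applications tend to feature both. A trial reports results by subgroup, and the analyst can bound the overall share of noncompliers without knowing which subgroups they belong to. This paper shows that three of Stoye's conclusions cannot be extended to that situation, and it determines what replaces them.

First, with a continuous covariate, the pooled scoring rule is optimal however large the covariate's effect may be. I solve the combined problem and find that this conclusion is knife-edge. Once the bound on the covariate's effect exceeds about $0.63/\sqrt N$, any positive bias bound overturns it.

Second, a decision maker facing bias can halve her regret by hedging, and a moderate sample suffices for this. With many subgroups, hedging gains almost nothing, and the floor is reached much later. For $K$ equal groups, put $\theta=\max\{1/K,\,b/(1+b)\}$. If $\theta\le1/6$ and $K\theta$ is an integer, the floor is $(1-\theta)b$. The sample size per group needed to reach it is of order $(b\theta)^{-2}$, which can be as large as $b^{-4}$. I find its sharp constant as $\theta\to0$.

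Third, with an unrestricted covariate, subgroups should be analyzed separately. With two or three equal groups and any $b\in(0,1/3]$, this fails in all large samples.

The closest later work is by Yata (2021) and Montiel Olea, Qiu, and Stoye (2026); see Qiu and Stoye (2026) for a survey. They extend the limited validity result to a large class of Gaussian models, but for a single choice between two policies. Here many choices are linked by a common bound on bias. Ishihara and Kurisu (2022) study subgroup decisions under bounded heterogeneity, with point identified effects.

Aggregate restrictions on contamination are not new. They appear in Horowitz and Manski (1995) and Bonvini and Kennedy (2022), who derive bounds on parameters, and in Kallus and Zhou (2021), who learn policies that improve on a baseline. I am not aware of an exact minimax regret analysis of subgroup decisions under such a restriction.

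Section 2 states the problem. Sections 3 and 4 treat continuous and finite covariates, and section 5 concludes. The text gives intuitions, and the appendix gives proofs.

¹ Propositions and examples of Stoye (2012) are numbered as in the manuscript of December 1, 2010.

## 2 Laying the Groundwork

### 2.1 The Combined Decision Problem

A covariate $X$ has known distribution $P$. Each sample subject is assigned to an arm $D\in\{0,1\}$ by an independent fair coin. Given $X=x$ and $D=t$, her outcome $Y$ is Bernoulli with mean $\mu_{tx}$. In the treatment population, the mean outcome of treatment $t$ at $x$ is $\nu_{tx}$. A state $s$ consists of these measurable, $[0,1]$-valued functions of $x$. The experimental and true effects are
$$\Delta_x=\mu_{1x}-\mu_{0x},\qquad \tau_x=\nu_{1x}-\nu_{0x}.$$
The first of the following assumptions is maintained throughout. The second is imposed only where stated.

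**Assumption 1** $\int|\tau_x-\Delta_x|\,dP\le b$.

**Assumption 2** $|\nu_{tx}-\nu_{tx'}|\le\kappa$ for all $t,x,x'$.

A rule $\delta$ maps the sample $\omega$ into probabilities $\delta_x(\omega)$ of assigning treatment 1. Writing $a^+=\max\{a,0\}$, its regret is
$$R(\delta,s)=\int\big(\tau_x^+-\tau_x\,\mathbb E\delta_x(\omega)\big)\,dP .$$

Call a state *symmetric* if $\mu_{0x}+\mu_{1x}=\nu_{0x}+\nu_{1x}=1$ for all $x$. Such a state is determined by the pairs $(\Delta_x,\tau_x)\in[-1,1]^2$. All lower bounds below use only symmetric states.

Assumption 1 arises from Stoye's example 1, in which a share of at most $\varepsilon$ of subjects are unobserved noncompliers. Applying his bound conditionally on $x$ and integrating gives assumption 1 with $b=2\varepsilon$.

Conversely, every symmetric state satisfying assumption 1 can be generated by such noncompliance. If $\tau_x\ge\Delta_x$, let the population at $x$ consist of:

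- defiers with $(Y_0,Y_1)=(0,1)$, with share $(\tau_x-\Delta_x)/2$;
- compliers with $(Y_0,Y_1)=(0,1)$, with share $(1+\Delta_x)/2$;
- compliers with $(Y_0,Y_1)=(1,0)$, with share $(1-\tau_x)/2$.

If $\tau_x<\Delta_x$, exchange the treatment labels. All results therefore hold verbatim in the noncompliance model.

### 2.2 What Is Known

Call $(2D-1)(2Y-1)\in\{-1,1\}$ a subject's *vote*. Its mean given $X=x$ is $\Delta_x$, and in symmetric states it is independent of $D$. Stoye's scoring rule $\delta^B$ is the *majority rule* on votes, with ties broken by a coin flip.

Let $n\in\{2j+1,2j+2\}$. If $n$ independent votes have mean $d$, the majority rule chooses treatment 0 with probability
$$F_n(d)=\frac1{2b_n}\int_d^1(1-v^2)^j\,dv,\qquad b_n=\int_0^1(1-v^2)^j\,dv\sim\sqrt{\frac{\pi}{2n}}. \tag{1}$$
For odd $n$ this is the beta representation of the binomial distribution. For even $n$, fair tie-breaking is equivalent to dropping one vote at random.

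Define $R_n=\max_{d\in[0,1]}dF_n(d)$, with maximizer $d_n^*$. The central limit theorem and Hoeffding's inequality give
$$\sqrt n\,R_n\to c^*=\max_{z\ge0}z\Phi(-z)\approx0.170 .$$

The following results are the benchmarks.

1. Without covariate or bias, the majority rule achieves minimax regret, which equals $R_n$ (Canner (1970), Schlag (2006), Stoye (2009)).
2. Without a covariate and with $b<1$, the majority rule remains optimal if $b\le b_n$. Minimax regret equals $b/2$ if $b\ge b_n$ (Stoye (2012, proposition 8)).
3. Without bias and with a continuous covariate satisfying assumption 2, the majority rule on all $N$ pooled votes is optimal for every $\kappa$. Minimax regret is $\max\{R_N,\kappa/2\}$ (Stoye (2012, proposition 4)).
4. Without bias and with an unrestricted finite covariate, the majority rule should be applied separately to each covariate value (Stoye (2009)). This remains true under assumption 2 in large samples (Stoye (2012, proposition 6)).

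Stoye reaches the floor $b/2$ by discarding data or adding noise. I use a variant of that device. The *$u$-diluted majority rule* independently replaces each vote by a coin flip with probability $1-u$ and then takes the majority. It chooses treatment 0 with probability $F_n(ud)$.

## 3 Adding Bias to a Continuous Covariate

Let $X$ be uniform on $[0,1]$, which is a normalization for a continuously distributed scalar. The sample consists of $N$ random draws from the population. Define
$$M=\max\{b,2\kappa\},\qquad H(t)=\begin{cases}\kappa+t^2/(4\kappa),&|t|\le2\kappa,\\ |t|,&|t|>2\kappa.\end{cases}$$
For any rule $\delta$, let $q_\delta(\Delta)$ be the expected population share assigned to treatment 1 in a symmetric state with $\Delta_x=\Delta$ for all $x$. This is a polynomial in $\Delta$.

**Proposition 1** *Let assumptions 1 and 2 hold with $0\le b<1$ and $0<\kappa\le1/2$.*

*(i) If $M\le b_N$, the pooled majority rule achieves minimax regret. The value of the problem is*
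$$\tfrac12\max_{\Delta\in[0,1-b]}\big\{H(\Delta+b)-(\Delta+b)(1-2F_N(\Delta))\big\}.$$

*(ii) If $M>b_N$, the pooled $(b_N/M)$-diluted majority rule achieves minimax regret. The value is $H(b)/2$, that is, $\kappa/2+b^2/(8\kappa)$ if $b\le2\kappa$ and $b/2$ otherwise.*

*(iii) If $M>b_N$ and $b>0$, every minimax regret rule has $q_\delta(0)=1/2$ and $q_\delta'(0)=1/(2M)$.*

*(iv) The pooled majority rule achieves minimax regret if and only if $b=0$ or $M\le b_N$.*

Part (i) is good news: small perturbations of both kinds can be ignored together, and neither reduces the allowance for the other.

Outside that region, the covariate acts like a bias of size $2\kappa$, but only if some actual bias is possible. For example, $b_{100}\approx0.126$. With $N=100$ and $\kappa=0.1$, the majority rule is optimal if $b=0$ and for no $b\in(0,1)$.

To see why, suppose that $2\kappa>b_N$ and that $b$ is small. Nature hides an unlearnable pattern of gains and losses in the covariate. If $b=0$, these average to zero in the worst case, so the share treated is irrelevant there.

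If $b>0$, the worst case has true average effect $\pm b$ and experimental average effect zero, so the share treated matters. Nature is deterred from shifting both effects only if $b\,q_\delta'(0)=b/(4\kappa)$. The factor $b$ cancels, so the restriction does not fade as $b\to0$.

The discontinuity concerns the set of optimal rules. The value is continuous in $b$, and the diluted rule is also optimal at $b=0$.

## 4 Adding Bias to a Finite Covariate

Let $X$ take $K\ge2$ equally likely values, called cells, and sample $n$ subjects from each. Impose assumption 1 with $0<b\le1/3$. Let $V_n$ denote minimax regret. It is nonincreasing in $n$, and I call its limit $V_\infty$ the *floor*. Define
$$\theta=\max\Big\{\frac1K,\frac b{1+b}\Big\},\qquad m=\lceil K\theta\rceil,\qquad\bar\theta=\frac mK .$$
Call $(K,b)$ *regular* if $\theta=\bar\theta$. This holds whenever $b\le1/(K-1)$, and also whenever $Kb/(1+b)$ is an integer.

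If the bias were at most $b$ in every cell, the problem would split into $K$ copies of Stoye's. The floor would be $b/2$, reached at $n\approx\pi/(2b^2)$. All departures from these numbers come from not knowing where the bias is.

### 4.1 A Lower Bound and the Floor

**Proposition 2** *For every $n$ and every integer $J$ with $2m\le J\le K$,*
$$V_n\ge\Big(1-\frac mJ\Big)b+\Big(1-\frac JK\Big)R_n .$$

Nature makes $J$ cells display the same positive effect and reverses the true effect in $m$ of them. The decision maker cannot tell which ones. Hedging in the unbiased cells then costs exactly what it saves in the biased ones. In the remaining cells, Nature poses ordinary estimation problems, which use up no bias.

Unlike Stoye's least favorable prior for large samples, this prior does not make the data look like noise. In the first $J$ cells, the evidence may be overwhelming.

Call a rule *separating* if $\delta_x$ depends only on the data from cell $x$.

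**Proposition 3** *(i) If $K\ge4$, then $(1-\bar\theta)b\le V_\infty\le(1-\theta)b$. For regular $(K,b)$ the floor is therefore $(1-\theta)b$, and separating rules approach it as $n\to\infty$.*

*(ii) If $K=2$, then $V_\infty=4b/7$. If $K=3$, then $V_\infty=2b/3$. In both cases and for every $n$, each separating rule has maximal regret of at least*
$$\Big[\tfrac12+(K-1)\big(\tfrac32-\sqrt2\big)\Big]b>V_\infty .$$
*Hence no separating rule achieves minimax regret when $n$ is large.*

For small $b$ and $K=1,2,3,4,5,\dots$, the floor is thus $b$ times $\frac12,\frac47,\frac23,\frac34,\frac45,\dots$. A decision maker who ignores bias altogether loses at most $b$ in the limit. The gain from hedging therefore all but disappears when there are many cells and $b$ is small.

### 4.2 How Much Data Is Enough?

**Proposition 4** *Let $K\ge6$ and $b\le1/5$.*

*(i) Let $(K,b)$ be regular. Then $V_n=V_\infty$ holds*
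$$\text{if}\quad(1+162\theta)R_n\le b\theta,\qquad\text{and only if}\quad(1-1/K)R_n\le b\theta .$$
*Under the first condition, minimax regret is achieved as follows. In each cell, use a suitably diluted majority rule with some probability $\alpha\le6\theta$, and use the undiluted majority rule otherwise.*

*(ii) Let $v_n(t)=(1-t)b+\big[(\sqrt{R_n}-\sqrt{bt})^+\big]^2$. There is an absolute constant $C$ such that, for all $n$ and whether or not $(K,b)$ is regular,*
$$v_n(\bar\theta)-2\bar\theta R_n\le V_n\le v_n(\theta)+C\sqrt\theta\,R_n .$$

**Corollary 5** *Let $n^*$ be the smallest $n$ with $V_n=V_\infty$. As $\theta\to0$ along regular pairs,*
$$n^*=(1+o(1))\Big(\frac{c^*}{b\theta}\Big)^2=(1+o(1))\,(c^*)^2\,\frac{\min\{K^2,b^{-2}\}}{b^2}.$$
*In particular, if $b\le1/(K-1)$ and $K\to\infty$, the total sample size $Kn^*$ is asymptotic to $(c^*)^2K^3/b^2$, where $(c^*)^2\approx0.029$.*

The necessary condition has a marginal interpretation. Withdrawing one cell from the group that conceals the bias costs Nature about $b\theta/K$. Using that cell for an estimation problem earns her $R_n/K$. Data therefore remain valuable until $R_n$ falls to about $b\theta$, which is far below $b$.

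Sufficiency is more delicate. The rule must be almost as accurate as the majority rule when effects are of order $n^{-1/2}$. It must also go against the evidence with probability about $\theta$ when the experimental effect is $b$. Occasional dilution reconciles these demands, and it can be calibrated to attain the floor exactly. I have not optimized the constant 162.

Table 1 evaluates the necessary condition, using the approximation $R_n\approx c^*/\sqrt n$.

**Table 1: Floors and approximate sample sizes per cell.**

| $K$ | $b$ | Floor | Lower bound on $n^*$ | Floor, bias bounded cellwise | $n^*$, bias bounded cellwise |
|---|---|---|---|---|---|
| 10 | 0.05 | 0.0450 | 940 | 0.025 | 630 |
| 20 | 0.05 | 0.0475 | 4,200 | 0.025 | 630 |
| 50 | 0.02 | 0.0196 | 173,000 | 0.010 | 3,900 |

These findings do not need large covariate effects. Suppose that $b\le1/(K-1)$ and that assumption 2 holds with $\kappa\ge\max\{Kb,d_n^*\}$. All states used for proposition 2 then have $|\tau_x|\le\kappa$ and remain feasible. Propositions 2 and 4 continue to hold.

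### 4.3 Other Sample Designs

The order of the required sample is not an artifact of equal stratification.

**Proposition 6** *Let $K\ge6$, $b\le1/5$, and $(K,b)$ be regular. Consider any design that samples at most $N$ subjects, where $N\ge K$. The cell and arm of each subject may depend on earlier data. Every rule has maximal regret of at least*
$$\max\Big\{(1-\theta)b,\ (1-2\theta)b+\frac1{48}\sqrt{K/N}\Big\}.$$
*Hence attaining the floor requires $N\ge K/(48b\theta)^2$.*

Nor is it essential that the cells be equally likely.

**Proposition 7** *Let $K\ge6$ cells have probabilities $p_x$ and sample sizes $n_x\ge1$, and let $0<b\le\min_xp_x$. Minimax regret is at least $(1-1/K)b$. Equality holds*
$$\text{if}\quad\Big(1+\frac{160}K\Big)\max_xp_xR_{n_x}\le\frac b{K^2},\qquad\text{and only if}\quad\Big(1-\frac1K\Big)\max_xp_xR_{n_x}\le\frac b{K^2}.$$

In this range, the floor depends on the number of cells but not on their sizes. As $K\to\infty$, the cheapest stratification that reaches it has $n_x\sim(c^*K^2p_x/b)^2$. Cells are sampled in proportion to their *squared* population shares.

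## 5 Conclusion

Covariates and limited validity interact. With a continuous covariate, small perturbations of both kinds can be ignored together, but the unrestricted optimality of the pooled majority rule requires a perfectly valid experiment. With many subgroups and a small aggregate bound on bias, the floor on regret nearly doubles, and the point at which data collection can stop moves much further out.

Some questions remain. For $K\ge4$ and irregular pairs, the floor is determined here only to within $b/K$. Exact attainment is proved only for $K\ge6$, and below the sufficient sample size, proposition 4 bounds the value without giving an exact solution. Finally, the noncompliance interpretation uses defiers, so the lower bounds are not claimed under monotone compliance.

## A Proofs

**Preliminaries.** Write $F=F_n$ and $\psi(d)=dF(d)$.

**(P1)** By (1), $F$ is decreasing, $F(-d)=1-F(d)$, and $F$ is convex on $[0,1]$. Also $|F'|\le1/(2b_n)$, with equality at 0. Tail integrals of log-concave densities are log-concave (Prékopa (1973)). Hence the hazard $-F'/F$ is nondecreasing on $[-1,1)$, and it equals $1/b_n$ at 0.

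**(P2)** One has $b_n=\prod_{i=1}^j\frac{2i}{2i+1}$ and $\frac{2i-1}{2i+1}\le\big(\frac{2i}{2i+1}\big)^2\le\frac i{i+1}$. Thus $n^{-1/2}\le b_n\le\min\{1,(2/n)^{1/2}\}$. By (P1), $R_n\ge\psi(b_n/2)\ge b_n/8\ge1/(8\sqrt n)$.

**(P3)** On $[0,1]$, $\psi$ increases up to the unique point $d_n^*$ at which the hazard equals $1/d$, and it decreases afterwards. Monotonicity of the hazard gives $d_n^*\le b_n$ and $F(d_n^*)\ge\exp(-1)/2>1/6$.

**(P4)** Let $n\ge8$, so that $j-1\ge n/4$, and let $d\in[0,1]$. Hoeffding's inequality and differentiation of (1) give
$$F(d)\le e^{-nd^2/4},\qquad|F'(d)|\le\sqrt n\,e^{-nd^2/4},\qquad F''(d)\le n^{3/2}d\,e^{-nd^2/4}.$$

**(P5)** Consider a decision based on $n$ i.i.d. votes with mean $\pm d$, $d\ge0$, and on independent noise. By the Neyman–Pearson lemma, the probabilities of choosing treatment 1 under the two signs differ by at most $1-2F(d)$. In particular, an even mixture of $\tau=\Delta=\pm d_n^*$ forces regret of at least $R_n$.

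### Proposition 1

Put $k=2\kappa$, $u=\min\{1,b_N/M\}$, and $g(\Delta)=1-2F_N(u\Delta)$. The function $g$ is odd and increasing, and $|g(\Delta)|\le|\Delta|/M$.

**Step 1: Bounding the regret of the $u$-diluted rule.** Let $\bar\tau$ and $\bar\Delta$ be population averages. I claim that $\int|\tau_x|\,dP\le H(\bar\tau)$. This is clear if $\tau_x$ does not change sign.

Otherwise, assumption 2 places all $\tau_x$ in an interval $[(v-k)/2,(v+k)/2]$ with $|v|\le k$. In particular $|\bar\tau|\le k$. Bounding the absolute value by its chord gives
$$\int|\tau_x|\,dP\le\frac{k^2-v^2+2v\bar\tau}{2k}\le\frac{k^2+\bar\tau^2}{2k}=H(\bar\tau).$$

Pooled votes are i.i.d. with mean $\bar\Delta$. Twice the rule's regret is therefore at most $H(\bar\tau)-\bar\tau g(\bar\Delta)$. This expression is convex in $\bar\tau\in[\bar\Delta-b,\bar\Delta+b]$ and is unchanged if both arguments change sign. It is thus at most $\max_{\Delta\in[-1,1]}\phi(\Delta)$, where
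$$\phi(\Delta)=H(\Delta+b)-(\Delta+b)g(\Delta).$$

**Step 2: Eliminating negative $\Delta$.** Let $\tilde H$ be $H$ with $2\kappa$ replaced by $M$. Then $H\le\tilde H$ and $H(b)=\tilde H(b)=(M^2+b^2)/(2M)$.

If $\Delta<-b$, put $t=|\Delta|-b$. Then $\phi(\Delta)=H(t)-tg(|\Delta|)\le\phi(t-b)$, and $t-b\in[-b,1]$.

If $-b\le\Delta\le0$, put $t=\Delta+b$. Then
$$\phi(\Delta)\le\frac{M^2+t^2}{2M}+\frac{t(b-t)}M=H(b)-\frac{(b-t)^2}{2M}\le\phi(0).$$
So $\phi$ has a nonnegative maximizer.

**Step 3: Locating the maximum.** Let $\Delta\ge0$ and $t=\Delta+b$.

Suppose $M\le b_N$. For $t>b_N$ one has $\phi(\Delta)=2tF_N(\Delta)$, whose logarithmic derivative is at most $1/t-1/b_N<0$. Hence $\phi$ has a maximizer $\Delta^*\in[0,b_N-b]\subset[0,1-b]$.

Suppose $M>b_N$. By (P1), $1-g(\Delta)\le e^{-\Delta/M}$. Recall that $e^{-y}\le1-y+y^2/2$ for $y\ge0$. If $t\le M$, then
$$\tilde H(t)-\tilde H(b)=\frac{\Delta(t-\Delta/2)}M\le t\Big(\frac\Delta M-\frac{\Delta^2}{2M^2}\Big)\le t\,g(\Delta).$$
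If $t>M$, then
$$\phi(\Delta)\le t\,e^{-(t-b)/M}\le Me^{-(1-b/M)}\le\frac{M^2+b^2}{2M}.$$
In both cases $\phi(\Delta)\le H(b)=\phi(0)$.

**Step 4: A lower bound for all rules.** This step adapts the fine partition priors of Stoye (2009, 2012). Take any $\Delta\ge b-1$ with $t=\Delta+b\in[0,1]$. This covers $[0,1-b]$ and, if $b>0$, a neighborhood of zero.

Split $[0,1]$ into $I$ equal intervals. If $t\ge k$, set $\tau_x=t$ everywhere. If $t<k$, independently for each interval set $\tau_x=(t\pm k)/2$ with probabilities $(k\pm t)/(2k)$. In either case set $\Delta_x=\tau_x-b$.

These values lie in $[-1,1]$ because $k\le1$ and $(\Delta-k-b)/2\ge-1$. The resulting symmetric states satisfy both assumptions. Under the prior, $\mathbb E\tau_x=t$, $\mathbb E|\tau_x|=H(t)$, and $\mathbb E\Delta_x=\Delta$.

Draw a future subject $X_0$ from $P$. With probability tending to one as $I\to\infty$, she and the $N$ sample subjects occupy distinct intervals. Given such covariates, the votes are i.i.d. with mean $\Delta$ and independent of the arms and of $\tau_{X_0}$. Letting $I\to\infty$, and repeating the argument with treatment labels exchanged, gives
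$$2\sup_sR(\delta,s)\ge H(t)-t\,(2q_\delta(\Delta)-1),\qquad2\sup_sR(\delta,s)\ge H(t)-t\,(1-2q_\delta(-\Delta)). \tag{2}$$

Average these inequalities and use (P5). Taking $\Delta=\Delta^*$ proves (i), and taking $\Delta=0$ proves (ii).

**Step 5: Necessity.** Let $M>b_N$ and $b>0$, and let $\delta$ be optimal. The left sides of (2) equal $H(b)$, so setting $\Delta=0$ gives $q_\delta(0)=1/2$. The right side of the first inequality is differentiable in $\Delta$ and has a local maximum at zero. Hence $2b\,q_\delta'(0)=H'(b)=b/M$, which proves (iii).

The majority rule has $q_\delta'(0)=1/(2b_N)>1/(2M)$ and is therefore not optimal in this case. If instead $b=0$, the bound $H(\Delta)-\Delta(1-2F_N(u\Delta))$ from step 1 is nonincreasing in $u$, so $u=1$ is optimal as well. This proves (iv). ∎

### Proposition 2

In cells $1,\dots,J$, set $\Delta_x=d=Kb/J$. Choose $m$ of these cells uniformly at random. Set $\tau_x=d-Kb/m$ in the chosen cells and $\tau_x=d$ in the others. In each remaining cell, independently set $\tau_x=\Delta_x=\pm d_n^*$ with equal probabilities.

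Since $Kb/m\le1+b$ and $2m\le J\le K$, one has $b\le d\le1$ and $-1\le d-Kb/m<0$. The average absolute bias is $b$, so all these states are feasible.

In the first $J$ cells, $\tau_x$ has prior mean zero and is independent of the data. Whatever the rule, these cells contribute $K^{-1}\sum_{x\le J}\mathbb E\tau_x^+=(J-m)d/K=(1-m/J)b$ to Bayes regret. By (P5), each remaining cell contributes at least $R_n/K$. ∎

### A Bound for Separating Rules

The upper bounds balance regret in an unbiased cell against regret in a biased one. This is in the spirit of the constrained risk problems of Hodges and Lehmann (1952) and Bickel (1984).

Say that a rule for one cell has *profile* $r$ if, for $d\in[0,1]$, it chooses treatment 0 with probability $r(d)$ when $\Delta=d$, and treatment 1 with probability $r(d)$ when $\Delta=-d$. For $h,\bar d>0$, consider the condition
$$h\,(2-d/\bar d)\le r(d)\le\tfrac12\quad\text{and}\quad d\,r(d)\le h\bar d\qquad\text{for all }d\in[0,1]. \tag{3}$$
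It places $r$ between a hyperbola and that hyperbola's tangent at $\bar d$.

**Lemma A1** *Let $0<w\le1/4$, let (3) hold, and put $\beta=|\tau-\Delta|$.*

*(a) If $(h,\bar d)=(w,wB)$ and $\beta\le B$, regret in the cell is at most $w^2B+(1-2w)\beta$.*

*(b) If $(h,\bar d)=(w(1-w),\,w/(1-w))$, regret in the cell is at most $w^2+(1-w)^2\beta$.*

*Proof.* By symmetry, assume $\tau\ge0$. If $\Delta=d\ge0$, regret is $\tau r(d)\le(d+\beta)r(d)\le h\bar d+\beta/2$. This suffices in both cases.

If $\Delta=-d<0$, then $\beta=\tau+d$, and regret is $\tau(1-r(d))\le\tau(1-2h+hd/\bar d)$. In case (a), $\tau\le B-d$ gives
$$\tau(1-2w)+\tau d/B\le(1-2w)\beta+2wd-d^2/B\le(1-2w)\beta+w^2B.$$
In case (b), the bound equals $\tau w^2+(1-w)^2(\tau+\tau d)$, and the claim follows from $\tau\le1$. ∎

Now take $\sigma\ge1$ with $w=\sigma\theta\le1/4$. If $\theta=1/K$, use the parameters in (a) with $B=Kb$. Otherwise use those in (b). Averaging over cells shows that a rule satisfying (3) in every cell has
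$$\sup_sR(\delta,s)\le(1-\theta)b+(\sigma-1)^2b\theta . \tag{4}$$
The product $h\bar d$ equals $\sigma^2b\theta$ in the first case and $\sigma^2(1-\theta)b\theta$ in the second.

### Proposition 3

**Step 1: Reduction to known $\Delta$.** Suppose an assignment based on the true vector $(\Delta_x)$ always has regret at most $v$. Apply it to the vector $(\hat\Delta_x)$ of mean votes.

Let $\tau_x'$ be the projection of $\tau_x+\hat\Delta_x-\Delta_x$ onto $[-1,1]$. Then $(\hat\Delta,\tau')$ satisfies assumption 1, and $|\tau'_x-\tau_x|\le|\hat\Delta_x-\Delta_x|$. Regret in a cell is 1-Lipschitz in $\tau_x$. The resulting rule therefore has regret at most $v+n^{-1/2}$.

**Step 2: Part (i).** The lower bound is proposition 2 with $J=K$. For the upper bound, take $\sigma=1$. With $\Delta$ known, the profile $r(0)=1/2$, $r(d)=h(2-d/\bar d)^+$ for $d>0$, is available and satisfies (3). Apply (4) and step 1. The resulting rule is separating.

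**Step 3: The floor for $K\in\{2,3\}$.** Put $B=Kb$, $g_x=|\Delta_x|/B$, and $g=\min_xg_x$. With $\Delta$ known, go against the sign of $\Delta_x$ with probability $r_x=((1+g)/2-g_x)^+$. This equals $1/2$ if $\Delta_x=0$.

With absolute bias $\beta_x\le B$, regret in cell $x$ is at most
$$|\Delta_x|r_x+\max\{\beta_xr_x,\ \beta_x(1-r_x)-|\Delta_x|\}\le|\Delta_x|r_x+\beta_x(1-g)^+/2 .$$
The inequality holds at $\beta_x=0$ and $\beta_x=B$, hence in between by convexity.

If $g\ge1$, regret is zero. Otherwise $g_xr_x=g(1-g)/2$ in a cell with $g_x=g$, and $g_xr_x\le(1+g)^2/16$ in every cell. Overall regret is thus at most
$$b\Big[\frac{1-g^2}2+(K-1)\frac{(1+g)^2}{16}\Big].$$
The maximum is $4b/7$ at $g=1/7$ if $K=2$, and $2b/3$ at $g=1/3$ if $K=3$. By step 1, these are upper bounds on $V_\infty$.

For $K=3$, proposition 2 gives the matching lower bound. For $K=2$, fix $\Delta=(1,2)B/7$. Let $\tau$ equal $(8,2)B/7$, $(-6,2)B/7$, or $(1,-5)B/7$ with probabilities $2/7$, $3/7$, and $2/7$. These states are feasible and generate the same data, and $\mathbb E\tau=0$. Every rule has Bayes regret $\frac12\mathbb E(\tau_1^++\tau_2^+)=4b/7$.

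**Step 4: Separating rules.** Fix a separating rule and consider symmetric states. Let $W_x$ be its supremal regret in cell $x$ without bias, and let $S_x$ be its supremal regret with bias at most $B$. Nature can put all the bias into one randomly chosen cell, so
$$K\sup_sR(\delta,s)\ge\frac1K\sum_x\big[S_x+(K-1)W_x\big].$$

Note that $B\le1$. The states $\Delta_x=0$, $\tau_x=\pm B$ give $S_x\ge B/2$. The states $\Delta_x=d$, $\tau_x\in\{d,d-B\}$ give $W_x/d+S_x/(B-d)\ge1$. With $d=(1-2^{-1/2})B$, this reads $W_x\ge d-(\sqrt2-1)S_x$.

Since $(K-1)(\sqrt2-1)<1$ for $K\le3$, it follows that
$$S_x+(K-1)W_x\ge(K-1)d+\big[1-(K-1)(\sqrt2-1)\big]\frac B2=\Big[\tfrac12+(K-1)\big(\tfrac32-\sqrt2\big)\Big]B .$$
The last bracket exceeds $0.585>4/7$ if $K=2$, and it exceeds $0.671>2/3$ if $K=3$. ∎

### Proposition 4

The main task is to satisfy (3) exactly with a finite sample.

**Lemma A2** *Let $0<h\le1/6$, $0<\bar d\le2/3$, and $(1+160h)R_n\le h\bar d$. Then there are $\alpha\in[0,6h]$ and $u\in[0,1]$ such that $r(d)=(1-\alpha)F(d)+\alpha F(ud)$ satisfies (3).*

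*Proof.* **Step 1: The undiluted rule almost never errs near $\bar d$.** Put $L=\bar d\sqrt n$ and $\eta=1/100$. By (P2),
$$L\ge\frac{1+160h}{8h}. \tag{5}$$
Hence $L\ge20$, $n\ge400$, and $1\le8Lh$. By (P2) and (P3), also $\bar d>d_n^*$. For $d\in[\bar d/2,3\bar d/2]$, (P4) now gives
$$\max\{F(d),\ \bar d\,|F'(d)|,\ \bar d^{\,2}F''(d)\}\le\tfrac32L^3e^{-L^2/16}\le12L^4e^{-L^2/16}\,h\le\eta h . \tag{6}$$

**Step 2: Calibrating $\alpha$ and $u$.** For $z\in[0,d_n^*]$, define
$$\alpha(z)=\frac{h-F(\bar d)}{F(z)-F(\bar d)},\qquad T(z)=(1-\alpha(z))\psi'(\bar d)+\alpha(z)\psi'(z).$$
By (P3) and (6), $0<\alpha(z)\le h/F(z)\le6h\le1$.

One has $T(d_n^*)\le0$ by (P3). On the other hand, $\psi'(0)=1/2$, $\alpha(0)\ge2(1-\eta)h$, and $\psi'(\bar d)\ge-\eta h$, so $T(0)>0$. Choose a zero $z$ of $T$, and set $\alpha=\alpha(z)$ and $u=z/\bar d$.

Then $r(\bar d)=h$, and the derivative of $d\,r(d)$ at $\bar d$ is $T(z)=0$. Thus $r'(\bar d)=-h/\bar d$. Since $r$ is convex on $[0,1]$, it lies above its tangent at $\bar d$. This is the lower bound in (3). The bound $r\le1/2$ is immediate.

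**Step 3: The remaining inequality.** Put $a=z|F'(z)|/F(z)$ and $\lambda=\alpha F(z)/h$. Then $a\le1$ by (P3), and $\lambda\le1$ because $r(\bar d)=h$. The identity $\bar d\,|r'(\bar d)|=h$ and (6) give $\lambda a\ge1-\eta$.

Write $d=y\bar d$. Log-concavity gives $F(zy)\le F(z)e^{a(1-y)}$, hence
$$\frac{d\,r(d)}{h\bar d}\le G(y):=\lambda ye^{a(1-y)}+(1-\alpha)\frac{\psi(y\bar d)}{h\bar d}.$$
By construction, $G(1)=1$ and $G'(1)=T(z)/h=0$. It remains to show that $G\le1$ on $[0,1/\bar d]$.

*Case $1/2\le y\le3/2$.* The first term of $G$ has second derivative
$$\lambda a(ay-2)e^{a(1-y)}\le-(1-\eta)e^{-1/2}/2<-1/4 .$$
Since $\psi''(d)\le dF''(d)$, (6) bounds the second derivative of the second term by $3\eta/2$. So $G$ is concave on this interval, and $G\le G(1)=1$.

*Case $y>3/2$.* Both terms are nonincreasing, because $ay\ge1$ and $d>d_n^*$.

*Case $y<1/2$.* The first term is at most $ye^{1-y}\le\min\{3y,\,0.83\}$. If $d\sqrt n\ge5$, then (P4) and (P2) give $\psi(d)\le5e^{-25/4}/\sqrt n\le R_n/10$, so $G\le0.93$. If $d\sqrt n<5$, then $y<5/L$, and (5) gives
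$$G(y)\le\frac{15}L+\frac{R_n}{h\bar d}\le\frac{120h+1}{1+160h}\le1 .\qquad∎$$

Lemma A2 implies that the bound (4) is achievable with $n$ subjects per cell whenever
$$\sigma\ge1,\qquad\sigma\theta\le1/6,\qquad(1+162\sigma\theta)R_n\le\sigma^2b\theta . \tag{7}$$
Indeed, $h\le w\le1/6$ and $\bar d\le1/5$ in both parameterizations; in the first, this uses $Kb\le1+b$. The remaining hypothesis of the lemma is immediate in the first parameterization. In the second, it follows from $(1+160w(1-w))/(1-\theta)\le1+162w$, which holds because $\theta\le w\le1/6$.

**(i)** For sufficiency, take $\sigma=1$ in (7) and compare with proposition 3. For necessity, apply proposition 2 with $J=K-1$ and $m=K\theta$. It gives
$$V_n-(1-\theta)b\ge\frac{R_n}K-\frac{b\theta}{K-1}.$$

**(ii) Lower bound.** With $y=J/K$, proposition 2 reads $V_n\ge b-b\bar\theta/y+(1-y)R_n$. If $R_n\le b\bar\theta$, take $J=K$.

Otherwise put $y^*=(b\bar\theta/R_n)^{1/2}$ and $J=\max\{2m,\lceil Ky^*\rceil\}$. Then $J\le K$ and $y^*\le y\le y^*+2\bar\theta$. Hence
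$$V_n\ge b-b\bar\theta/y^*+(1-y^*)R_n-2\bar\theta R_n=v_n(\bar\theta)-2\bar\theta R_n .$$

**Upper bound.** Put $\rho=(R_n/(b\theta))^{1/2}$.

Suppose first that $\rho\sqrt\theta\le1/40$. Take $\sigma=\max\{1,\rho+162\theta\rho^2\}$. Then $\sigma\theta\le1/6$ and $\sigma(\sigma-162\theta\rho^2)\ge\rho^2$, so (7) holds. Since $\sigma-1\le(\rho-1)^++162\theta\rho^2$, (4) gives
$$V_n-v_n(\theta)\le(324\,\theta\rho+162^2\theta^2\rho^2)R_n\le(9\sqrt\theta+17\theta)R_n .$$

Suppose next that $\rho\sqrt\theta>1/40$. Use the majority rule in each cell. Its regret in a cell with absolute bias $\beta$ is at most $R_n+\beta$, so $V_n\le R_n+b$. The difference $R_n+b-v_n(\theta)$ equals $2R_n/\rho$ if $\rho\ge1$, and it is at most $2R_n/\rho^2$ if $\rho<1$. In both cases it is at most $(80\sqrt\theta+3200\theta)R_n$. ∎

### Corollary 5

Since $1/K\le\theta$, both conditions in proposition 4(i) have the form $R_n\le(1+O(\theta))b\theta$. As $b\theta\to0$, the necessary condition and (P2) force $n^*\to\infty$. The claim follows from $\sqrt nR_n\to c^*$. ∎

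### Proposition 6

The prior from proposition 2 with $J=K$ gives the bound $(1-\theta)b$ under any design.

For the other bound, take $J=\lceil K/2\rceil$. The first $J$ cells contribute at least $(1-2\theta)b$. In the other $K-J\ge K/3$ cells, set $\tau_x=\Delta_x=\xi_xa$, where the $\xi_x$ are independent fair signs and $a=\frac14\sqrt{K/N}$. The rest is Assouad's method (see Tsybakov (2009)).

Let $Q_\xi$ be the law of the data, let $\xi^x$ be $\xi$ with coordinate $x$ reversed, and let $N_x$ count the subjects from cell $x$. Whichever arms are used, the chain rule gives
$$D_{KL}(Q_\xi\,\|\,Q_{\xi^x})=\mathbb E_\xi N_x\cdot a\log\frac{1+a}{1-a}\le\tfrac83a^2\,\mathbb E_\xi N_x .$$
Pinsker's and Jensen's inequalities, together with $\sum_xN_x\le N$, bound the average over $(\xi,x)$ of the total variation distance by $\big(\frac43a^2N/(K-J)\big)^{1/2}\le1/2$.

Regret in cell $x$, averaged over $\xi$ and $\xi^x$, is at least $a/2$ times one minus the corresponding distance. These cells therefore contribute at least $\frac13\cdot\frac a4=\frac1{48}\sqrt{K/N}$. ∎

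### Proposition 7

For the upper bound, apply lemmas A2 and A1(a) in cell $x$ with $w=1/K$ and $B=b/p_x\le1$. Regret is then at most
$$\sum_xp_x\frac b{K^2p_x}+\Big(1-\frac2K\Big)b=\Big(1-\frac1K\Big)b .$$

For the lower bound, take a set $A$ of $J$ cells and put $\Delta_x=b/(Jp_x)$ on $A$. In one uniformly chosen cell of $A$, set $\tau_x=\Delta_x-b/p_x$. In the other cells of $A$, set $\tau_x=\Delta_x$. Outside $A$, independently set $\tau_x=\Delta_x=\pm d^*_{n_x}$ with equal probabilities.

These states are feasible. On $A$, $\tau_x$ has mean zero and is independent of the data. As in proposition 2, Bayes regret is at least
$$\Big(1-\frac1J\Big)b+\sum_{x\notin A}p_xR_{n_x}.$$
Taking $J=K$ gives the bound $(1-1/K)b$. Omitting one cell at a time gives the necessary condition. ∎
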